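\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\begin{document}

\title{Minimal winning coalitions under two dimensional complementary cooperation: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the two dimensional complementary weighted multiple majority game (C-WMMG), each of $n$ players holds a pair of nonnegative numbers, and a coalition wins if the sum of its two coordinatewise maxima exceeds that of its complement. Cao and Yang proved that this game has at most $n+1$ minimal winning coalitions (MWCs), and that the bound is tight. We give a short proof with no case analysis of ties. Two explicit coalitions are attached to each player, and a coalition wins exactly when it contains one of them. For a suitably chosen player $z$, every other player has a coalition that contains one of those of $z$, so $n+1$ coalitions suffice. The bound is attained for every $n\geq 5$. The same description gives short proofs of their other main results in dimension two: the MWCs can be listed, in compact form, in $O(n\log n)$ time, and the Shapley-Shubik, Penrose-Banzhaf, Holler-Packel and Deegan-Packel indices are locally monotone and polynomially computable. In fact, $O(n\log n)$ arithmetic operations yield all four indices of all players.
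\end{abstract}

\section{Introduction}

Members of a team may cooperate by pooling a resource, as parties pool votes, or by giving each task to whoever does it best. The first kind of cooperation leads to the weighted majority game. To model the second, Cao and Yang \cite{cy} introduced the complementary weighted multiple majority game. Their central structural theorem says that, with two tasks, the number of minimal winning coalitions exceeds the number of players by at most one. A weighted majority game can have exponentially many. The purpose of this paper is to give a short proof of that theorem.

\subsection{The model and notation}\label{model}

The set of players is $N=\{1,\dots,n\}$, and player $i$ holds a nonnegative vector $p_i=(p_i^1,p_i^2)$. For a coalition $C\subseteq N$, put
\[
C^-=N\setminus C,\qquad q_k(C)=\max_{i\in C}p_i^k,\qquad q(C)=q_1(C)+q_2(C),
\]
with $q_k(\emptyset)=0$. The coalition $C$ is \emph{winning} if $q(C)>q(C^-)$, and \emph{losing} otherwise. We write $v(C)=1$ in the first case and $v(C)=0$ in the second. This game is the two dimensional C-WMMG. A \emph{minimal winning coalition} (MWC) is a winning coalition all of whose proper subsets lose, and $\mathcal{MWC}$ is the set of MWCs.

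If all vectors are zero, no coalition wins and there is nothing to prove. We exclude this game, so $N$ wins and $\emptyset$ loses. Nothing else is assumed; in particular, arbitrary ties are allowed.

\subsection{The four power indices}

The Shapley-Shubik and Penrose-Banzhaf indices of player $i$ are
\begin{align*}
ss_i&=\sum_{C\ni i}\frac{(|C|-1)!\,(n-|C|)!}{n!}\,\bigl(v(C)-v(C\setminus\{i\})\bigr),\\
pb_i&=\sum_{C\ni i}\frac{1}{2^{n-1}}\,\bigl(v(C)-v(C\setminus\{i\})\bigr).
\end{align*}
The unnormalized Holler-Packel and Deegan-Packel indices are
\[
hp_i=\bigl|\{C\in\mathcal{MWC}: i\in C\}\bigr|,\qquad
dp_i=\sum_{C\in\mathcal{MWC}:\,i\in C}\frac1{|C|}.
\]
An index $\theta$ is \emph{locally monotone} if $\theta_i\leq\theta_j$ whenever $p_i\leq p_j$ in both coordinates.

\subsection{Contribution and organization}

All results concern dimension two. Running times count arithmetic operations and comparisons at unit cost.

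(i) We reprove the main theorem of \cite{cy}: $|\mathcal{MWC}|\leq n+1$, and this is tight (Theorem \ref{bound}). The proof consists of one lemma and the choice of one player. Our example of equality covers every $n\geq5$, while the one in \cite{cy} has $n$ odd.

(ii) We reprove that all four indices are locally monotone (Theorem \ref{mono}).

(iii) We reprove that the MWCs can be listed in compact form in $O(n\log n)$ time (Theorem \ref{enum}), and we compute all four indices within the same bound (Theorem \ref{indices}). The bounds given in \cite{cy} are $O(n^2)$ for $dp$ and $O(n^3)$ for $pb$ and $ss$.

Section \ref{lit} reviews earlier work. Section \ref{main} contains the whole proof of (i) and needs only Subsection \ref{model}. Section \ref{monosec} proves (ii), Section \ref{end} concludes, and the two appendices prove (iii). No proof relies on a result of \cite{cy}.

\section{Literature Review}\label{lit}

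The only earlier proof of the bound that we know is that of Cao and Yang \cite[Section 3]{cy}. It starts from the two sets of players who are best in the first and in the second coordinate. It treats separately the cases in which these sets meet and in which one of them wins, and otherwise divides the MWCs into three families. Each player outside the two sets may then account for two MWCs. A further analysis shows that the players who do so all agree in one coordinate, and together account for at most one surplus coalition.

Our coalitions $X_i$ and $Y_i$ are essentially their $C_{1i}$ and $C_{2i}$, which they define for players outside the two sets. Two things are new. We define these coalitions for \emph{all} players and show that they describe the whole game, which removes the special cases. We also count winning candidates without deciding which of them are minimal. This lets a single extremal player replace the analysis of the surplus. Our tight example is a reduced form of theirs. The plan of Section \ref{monosec} is also theirs, as is the idea of storing coalitions as prefixes of sorted lists.

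Appendix \ref{indsec} uses two known devices. One is to write a game as a sum of conjunctive rules, as in the marginal contribution nets of Ieong and Shoham \cite{is}. The other is to accumulate values along a sorted list, as in the formula of Littlechild and Owen \cite{lo} for the airport game. Cabello and Chan \cite{cc} use linearity and the same count of permutations for other games on points in the plane.

\section{Structure and Number of MWCs}\label{main}

We measure each player by how far she falls short of the best.

\begin{definition}
The \emph{deficits} of player $i$ are $x_i=q_1(N)-p_i^1$ and $y_i=q_2(N)-p_i^2$. Her two \emph{candidates} are the coalitions
\[
X_i=\{i\}\cup\{j: x_j\leq y_i\},\qquad Y_i=\{i\}\cup\{j:y_j\leq x_i\}.
\]
\end{definition}

Put $x(C)=\min_{i\in C}x_i$ and $y(C)=\min_{i\in C}y_i$, with $\min\emptyset=\infty$. Deficits are nonnegative, $x(N)=y(N)=0$, and $C$ wins if and only if
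\begin{equation}\label{win}
x(C)+y(C)<x(C^-)+y(C^-).
\end{equation}

\subsection{The winning coalitions}

\begin{lemma}\label{cand}
In the two dimensional C-WMMG, a coalition $C$ wins if and only if
\begin{equation}\label{cross}
y(C)<x(C^-)\quad\text{or}\quad x(C)<y(C^-).
\end{equation}
Equivalently, $C$ wins if and only if it contains some $X_i$ or some $Y_i$.
\end{lemma}

\begin{proof}
If both inequalities in (\ref{cross}) fail, adding their negations shows that (\ref{win}) fails. Conversely, suppose by symmetry that $y(C)<x(C^-)$. Then $x(C^-)>0$, so $x(C)=0$, and (\ref{win}) follows.

The inequality $y(C)<x(C^-)$ says that some $i\in C$ has $y_i<x_j$ for all $j\notin C$, that is, $X_i\subseteq C$ for some $i$. Likewise, $x(C)<y(C^-)$ says that $Y_i\subseteq C$ for some $i$. \qed
\end{proof}

\subsection{The bound}

\begin{theorem}\label{bound}
In the two dimensional C-WMMG, $|\mathcal{MWC}|\leq n+1$. For every $n\geq 5$, some game attains this bound.
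\end{theorem}

\begin{proof}
Choose a player $z$ minimizing $\max\{x_z,y_z\}$, and call this minimum $\tau$. Every member $j$ of $X_z$ has $x_j\leq\tau$. Hence $X_i\supseteq X_z$ whenever $y_i\geq\tau$, and symmetrically $Y_i\supseteq Y_z$ whenever $x_i\geq\tau$. By Lemma \ref{cand}, the MWCs are therefore exactly the inclusion-minimal sets in the list
\begin{equation}\label{list}
X_z,\qquad Y_z,\qquad X_i\ \ (i\neq z,\ y_i<\tau),\qquad Y_i\ \ (i\neq z,\ x_i<\tau).
\end{equation}
By the choice of $z$, no player has both deficits below $\tau$. So the list has at most $2+(n-1)=n+1$ entries.

For tightness, take a set $U$ of at least two players with vector $(2,0)$, a set $V$ of at least two players with vector $(0,2)$, and one player $z$ with vector $(1,1)$. Then $\tau=1$, and (\ref{list}) consists of
\[
U\cup\{i\}\ \ (i\in V\cup\{z\})\qquad\text{and}\qquad V\cup\{i\}\ \ (i\in U\cup\{z\}).
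\]
As $|U|,|V|\geq2$, none of these $|U|+|V|+2=n+1$ sets contains another, so all of them are MWCs. \qed
\end{proof}

\begin{example}
The first example of \cite{cy} has vectors $(3,3)$, $(4,0)$, $(0,2)$, $(5,0)$. The deficits are $(2,0)$, $(1,3)$, $(5,1)$, $(0,3)$, so $z=1$ and $\tau=2$. The list is
\[
X_1=\{1,4\},\quad Y_1=\{1,3\},\quad X_3=\{2,3,4\},\quad Y_2=\{1,2,3\},\quad Y_4=\{1,4\}.
\]
The MWCs are $X_1$, $Y_1$ and $X_3$.
\end{example}

\section{Local Monotonicity}\label{monosec}

\begin{theorem}\label{mono}
In the two dimensional C-WMMG, the indices $ss$, $pb$, $hp$ and $dp$ are locally monotone.
\end{theorem}

\begin{proof}
Let $i\neq j$ and $p_i\leq p_j$, so that $x_j\leq x_i$ and $y_j\leq y_i$. Exchanging $i$ for $j$ cannot weaken a coalition or strengthen its complement. Thus
\begin{equation}\label{swap}
v(S\cup\{i\})\leq v(S\cup\{j\})\qquad\text{for all } S\subseteq N\setminus\{i,j\}.
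\end{equation}
Hence $j$ adds at least as much to $S$ as $i$ does, and $j$ adds at least as much to $S\cup\{i\}$ as $i$ adds to $S\cup\{j\}$. The weights in $ss$ and $pb$ depend only on coalition size, so $ss_i\leq ss_j$ and $pb_i\leq pb_j$.

By Lemma \ref{cand}, every MWC is a candidate. For $k\neq i$, if $X_k$ or $Y_k$ contains $i$, then it also contains $j$. Moreover, $X_i$ and $Y_i$ cannot both omit $j$, since that would give $y_i<x_j\leq x_i<y_j\leq y_i$. So at most one MWC contains $i$ and omits $j$. If there is one, say $S\cup\{i\}$ with $i,j\notin S$, then $S\cup\{j\}$ wins by (\ref{swap}) and contains an MWC. This MWC omits $i$, has size at most $|S|+1$, and contains $j$ because all subsets of $S$ lose. The MWCs containing both players contribute equally to both. Hence $hp_i\leq hp_j$ and $dp_i\leq dp_j$. \qed
\end{proof}

\section{Concluding Remarks}\label{end}

(a) The number $n+1$ has a simple meaning: each player keeps at most one candidate, except that $z$ keeps two.

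(b) Dimension two is used in Lemma \ref{cand}, where a comparison of two sums reduces to comparisons of single deficits. We make no claim about higher dimensions. There, local monotonicity of $hp$ and $dp$ is known to fail \cite[Section 4]{cy}.

\appendix

\section{Listing the MWCs}

Sort the players by increasing $x_i$ (the \emph{$x$-order}) and by increasing $y_i$ (the \emph{$y$-order}), breaking ties arbitrarily. Each candidate is a prefix of one of these orders, together with at most one further player. Its \emph{compact form} records the order, the length of the prefix, and the further player if there is one. Sorting and binary search give all these forms in $O(n\log n)$ time. Some such encoding is necessary, since the MWCs in the tight example have total size $\Theta(n^2)$ when $|U|=|V|$.

It remains to remove the non-minimal and repeated sets from (\ref{list}). Fix players $u$ and $w$ with $x_u=0$ and $y_w=0$. Call an entry of the list \emph{special} if its label is $X_z$, $Y_z$, $X_w$ or $Y_u$.

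\begin{lemma}\label{special}
If $K\subseteq L$ for two entries of (\ref{list}) with different labels, then $K$ or $L$ is special.
\end{lemma}

\begin{proof}
Suppose that neither entry is $X_z$ or $Y_z$. By symmetry, let $L=X_i$ with $y_i<\tau$. Every other member $j$ of $L$ has $x_j\leq y_i<\tau$, and hence $y_j\geq\tau$. So $i$ is the only member of $L$ whose $y$-deficit is below $\tau$. This rules out $K=X_k$ with $k\neq i$. Thus $K$ is some $Y_k$, and so contains $w$. Since $y_w=0\leq y_i<\tau$, we get $w=i$. \qed
\end{proof}

\begin{theorem}\label{enum}
In the two dimensional C-WMMG, the MWCs can be listed in compact form, without repetition, in $O(n\log n)$ time.
\end{theorem}

\begin{proof}
Build the list (\ref{list}). For each of the at most four special entries $S$, one scan of each order counts the members of $S$ in every prefix. This gives $|S\cap L|$ in constant time for each entry $L$. Comparing it with $|S|$ and $|L|$ decides whether $S\subseteq L$ and whether $L\subseteq S$. By Lemma \ref{special}, we have found all inclusions between entries in $O(n)$ time. Delete every entry that properly contains another entry or equals an earlier one. \qed
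\end{proof}

\section{Computing the Four Indices}\label{indsec}

For $S,T\subseteq N$, let $[S;T]$ be the function whose value at $C$ is $1$ if $S\subseteq C$ and $T\cap C=\emptyset$, and $0$ otherwise. Let $P_i$ and $Q_i$ be the sets of players strictly before $i$ in the $y$-order and in the $x$-order, respectively. Put $E=\{j:x_j=0\text{ or }y_j=0\}$.

\begin{lemma}\label{rules}
In the two dimensional C-WMMG,
\[
v=\sum_{i\in N}[X_i;P_i]+\sum_{i\in N}[Y_i;Q_i]-[E;\emptyset].
\]
\end{lemma}

\begin{proof}
The inequality $y(C)<x(C^-)$ holds exactly when $C$ is nonempty and its first member $i$ in the $y$-order satisfies $X_i\subseteq C$. So the first sum is the indicator of the first inequality in (\ref{cross}). Symmetrically, the second sum is the indicator of the second. Both inequalities hold exactly when $x(C^-)>0$ and $y(C^-)>0$, that is, when $E\subseteq C$. Now apply Lemma \ref{cand} and inclusion-exclusion. \qed
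\end{proof}

\begin{theorem}\label{indices}
In the two dimensional C-WMMG, the indices $ss$, $pb$, $hp$ and $dp$ of all players can be computed exactly with $O(n\log n)$ arithmetic operations and comparisons. For rational input, the bit complexity is polynomial.
\end{theorem}

\begin{proof}
An \emph{update} adds a number either to one player or to all players in a prefix of one of the two orders. A batch of $O(n)$ updates takes $O(n)$ operations: record each prefix update at the end of its prefix, and then take suffix sums. By Theorems \ref{bound} and \ref{enum}, this computes $hp$ and $dp$, since each MWC $C$ adds $1$, respectively $1/|C|$, to its members.

The formulas for $ss$ and $pb$ are linear in $v$, so we treat each term $[S;T]$ of Lemma \ref{rules} separately. The term is zero if $S\cap T\neq\emptyset$. Otherwise, put $s=|S|\geq1$ and $t=|T|$. A member of $S$ has marginal contribution $1$ when she joins a coalition containing the rest of $S$ and none of $T$. A member of $T$ has marginal contribution $-1$ when she joins a coalition containing all of $S$ and no other member of $T$. All other marginal contributions are zero. The index $ss$ averages over a uniformly random order of arrival, and $pb$ over a uniformly random coalition of the other players. So the term contributes
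\[
\begin{array}{c|c|c}
&\ \text{to each member of }S\ &\ \text{to each member of }T\ \\ \hline
ss\ &(s-1)!\,t!/(s+t)!&-s!\,(t-1)!/(s+t)!\\
pb\ &2^{1-s-t}&-2^{1-s-t}
\end{array}
\]
Factorials and powers of $2$ are tabulated in advance.

To test whether $X_i$ meets $P_i$ in constant time, tabulate for each prefix of the $x$-order the earliest position of any of its members in the $y$-order. The test for $Y_i$ and $Q_i$ is symmetric. Each term in the two sums then needs at most three updates, and $[E;\emptyset]$ needs at most $n$. This makes $O(n)$ updates in all.

Finally, the input is used only to form and compare deficits. Every quantity accumulated is an integer multiple of $1/n!$ or of $2^{1-n}$, and has absolute value $O(n)$. It therefore has polynomially many bits. \qed
\end{proof}

\end{document}
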